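# Greedy versus Random Subsampling with Influence Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing many models is cheaper when each is fitted to a small, well-chosen subsample. Raj, Musco, Mackey and Fusi grow such a subsample greedily using influence functions. Their main theorem says that the one-round gains over random sampling add up across $p$ rounds, apart from a second order remainder with an unspecified constant. We prove this theorem from one mean value estimate, an exchange argument and a telescoping sum. Our constant is explicit and linear in $p$. A one-dimensional example shows that this order is optimal, so the statement is false if the constant is required to be independent of $p$.

## 1 Introduction

Hyperparameter search often ranks candidate models by training them on part of the data, so the choice of that part matters. Raj et al. [1] start from $M$ points and repeatedly add the $m$ points whose influence functions predict the largest decrease in an objective $R$. Their main theorem [1, Section 5] compares $p$ such rounds with $p$ rounds of uniform sampling. In their notation it reads

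$$
R(\tilde\theta_{M_m+p^g})-\mathbb E\,R(\hat\theta_{M_m+p^r})\;\le\;\sum_{i=0}^{p-1}\Delta'_{\theta_{M_m+i^g}}+\sum_{i=1}^{p-1}\frac{\tilde G m^2}{(M+im)^2}\tag{1}
$$

for some constant $\tilde G>0$. Each $\Delta'$ is the objective after one greedy step minus its expectation after one random step from the same sample.

The proof in [1] first approximates the retrained parameter. It then handles two rounds by expanding a product of two gradients and an inverse Hessian over several pages, and finally iterates. We avoid these expansions by scoring every point once, at the initial model, and using those scores throughout the analysis.

**Our Contributions**

- We give a short, self-contained proof of (1) for all batch sizes, under the assumptions used in [1]. The gains may be measured along the exact or the approximate greedy run, and the random baseline may sample with or without replacement.
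- We obtain $\tilde G=C(1+\lambda)p$, where $C$ depends only on the regularity bounds. The term $\lambda$ is zero for sampling with replacement. Without replacement, it is at most one when at most half of the data is selected.
- The statement in [1] does not say what $\tilde G$ may depend on. We show that both factors $p$ and $1+\lambda$ are necessary.

### 1.1 Related Work

We know of no proof of (1) other than the argument in [1]. Our telescoping identity is a closed form of the recursion used there, and their two-round lemma also works around the initial model. What we replace is the estimation of the terms in that recursion.

Influence functions come from robust statistics [2]. Koh and Liang [3] use them to trace predictions to training points, and our vector $v$ is the inverse-Hessian-vector product that they precompute. Giordano et al. [4] and Koh et al. [5] study the accuracy of such approximations. Two further ingredients of our proof are standard. The stability of strongly convex minimizers is used, for example, in [6, 7]. Correcting a functional by an adjoint-weighted residual is a familiar device in numerical analysis; see Pierce and Giles [8].

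Greedy *removal* of influential points is studied by Hu et al. [9] and by Weiner, Azar and Nadler [10]. Theorem 4.2 of [10] is close in spirit to our Lemma 1: it compares later Hessians with the initial one and obtains an error that grows linearly with the round. It is used there to match an exact greedy method, rather than to compare with random sampling. Our proofs do not rely on any result from these papers.

## 2 Background and Notation

### 2.1 The Selection Problem

Let $Z$ be a set of $N$ training points, $\ell(z,\theta)$ a loss on $\Theta\subseteq\mathbb R^d$, and $R:\Theta\to\mathbb R$ an objective such as a validation loss. A *sample* $S$ is a nonempty finite multiset of points of $Z$. Repetitions occur only when sampling with replacement. Write

$$
F_S(\theta)=\frac1{|S|}\sum_{z\in S}\ell(z,\theta),\qquad H_S=\nabla^2F_S,\qquad \theta_S=\arg\min_{\Theta}F_S,\qquad f(S)=R(\theta_S).
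$$

The aim is to enlarge a given set $S_0\subseteq Z$ of $M$ points so that $f$ becomes small.

### 2.2 Influence Scores

The influence score of $z$ at the sample $S$ is

$$
\phi_S(z)=-\nabla R(\theta_S)^\top H_S(\theta_S)^{-1}\nabla\ell(z,\theta_S).
$$

At the initial sample we abbreviate

$$
\theta_0=\theta_{S_0},\qquad v=H_{S_0}(\theta_0)^{-1}\nabla R(\theta_0),\qquad \phi(z)=\phi_{S_0}(z)=-v^\top\nabla\ell(z,\theta_0).
$$

### 2.3 Notation

Let $n_i=M+im$, with $n_p\le N$, and let $S+B$ denote multiset union. A random batch $B_S$ consists either of $m$ independent uniform points of $Z$ (*with replacement*) or of a uniform $m$-subset of $Z\setminus S$ (*without replacement*). Fix one of these conventions. The random baseline is $T_0=S_0$ and $T_{i+1}=T_i+B_{T_i}$. Put

$$
W=\sum_{i=1}^{p-1}\frac{m^2}{n_i^2},\qquad
\lambda=\begin{cases}0&\text{with replacement,}\\ n_{p-1}/(N-n_{p-1})&\text{without replacement.}\end{cases}
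$$

Norms are Euclidean for vectors and operator norms for matrices.

## 3 First Order Approximation with Fixed Scores

### 3.1 Assumptions

We take $\Theta$ to be convex and each $F_S$ to have a minimizer in its interior. These conventions are implicit in the Taylor expansions and optimality conditions of [1]. We use a single number $\kappa\ge1$ for all bounds, which hold for every point $z$, sample $S$ and $\theta,\theta'\in\Theta$.

**Assumption 1.** The loss $\ell(z,\cdot)$ is $C^2$.

**Assumption 2.** $\|H_S(\theta)^{-1}\|\le\kappa$.

**Assumption 3.** $\|\nabla\ell(z,\theta)\|\le\kappa$.

**Assumption 4.** $\|H_S(\theta)-H_S(\theta')\|\le\kappa\|\theta-\theta'\|$.

**Assumption 5.** $\|\nabla R(\theta)\|\le\kappa$ and $\|\nabla^2R(\theta)\|\le\kappa$.

The first four are those of [1, Section 3.1]. The fifth is imposed in the first lemma of [1, Section 5], on which their theorem relies. Appendix A checks that, after enlarging $\kappa$ by an amount depending only on $\kappa$ and $\Theta$, the assumptions imply

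$$
H_S(\theta)\succeq I/\kappa,\qquad \|\nabla^2\ell(z,\theta)\|\le\kappa.\tag{2}
$$

We use this value of $\kappa$ from now on and set $c=5\kappa^7$. Note that $\|v\|\le\kappa^2$ and $|\phi(z)|\le\kappa^3\le c$.

### 3.2 Approximating the Objective

The initial scores predict the effect of a batch added at any later time. The error is at most proportional to the weight of that batch times the weight of everything added so far.

**Lemma 1.** *Let $S_0\subseteq S\subseteq S'=S+B$ be samples, and put $\epsilon=|B|/|S'|$ and $\rho=1-M/|S'|$. Then*

$$
\text{(a)}\quad\Big|f(S')-f(S)-\frac1{|S'|}\sum_{z\in B}\phi(z)\Big|\le c\,\epsilon\rho,
\qquad\quad
\text{(b)}\quad\max_{z\in Z}|\phi_{S'}(z)-\phi(z)|\le c\rho .
$$

The proof, in Appendix A, applies the mean value inequality to $R-v^\top\nabla F_{S'}$. The choice of $v$ makes this function nearly stationary near $\theta_0$.

## 4 Greedy Subset Selection

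A *run* is a chain of sets $S_0\subset S_1\subset\dots\subset S_p\subseteq Z$ with $|S_i|=n_i$. Raj et al. consider two ways of producing one. Ties may be broken arbitrarily in both.

**Algorithm 1 (exact greedy).** At the current sample $S$, add an $m$-subset $B\subseteq Z\setminus S$ minimizing $f(S+B)$.

**Algorithm 2 (approximate greedy).** At the current sample $S$, add the $m$ points of $Z\setminus S$ with the smallest scores $\phi_S$, and refit.

The second is their $\epsilon$-greedy method with exploration probability zero, which is the case covered by their theorem. We denote its run by $(\tilde S_i)$.

## 5 Analysis of the Greedy Method

We first show that Algorithm 2 nearly matches every competitor, including Algorithm 1. The proofs for this section are in Appendix B.

**Lemma 2.** *If $S_0\subseteq S\subseteq Z$ and $|S|=n_p$, then $f(\tilde S_p)\le f(S)+4c\,(pm/n_p)^2$.*

Define the one-round gains of a run $(S_i)$ by

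$$
\Delta_i=f(S_{i+1})-\mathbb E f(S_i+B_{S_i}).
$$

The notation of [1] leaves open which greedy run defines the gains in (1). The following theorem allows either.

**Theorem 3.** *Under the assumptions of Section 3.1, for every $p\ge2$ and every run $(S_i)$,*

$$
f(\tilde S_p)-\mathbb E f(T_p)\le\sum_{i=0}^{p-1}\Delta_i+\sum_{i=1}^{p-1}\frac{\tilde Gm^2}{(M+im)^2},
\qquad \tilde G=10c\,(1+\lambda)\,p.\tag{3}
$$

*For $p=1$ and $S_1=\tilde S_1$, the two sides are equal by definition.*

**Remark 1.** Suppose that $pm\le M$ and that influences vary enough to give $\Delta_i\le-\gamma m/n_{i+1}$ in every round, with $\gamma>0$. The right side of (3) is then at most

$$
-\frac{\gamma}{2}\cdot\frac{pm}{M}+10c(1+\lambda)\Big(\frac{pm}{M}\Big)^2 .
$$

Greedy selection therefore beats random sampling whenever $pm/M<\gamma/(20c(1+\lambda))$. This permits adding a constant fraction of $M$.

**Remark 2.** One may also read $\Delta'$ in (1) as the gain of the *best* batch at $\tilde S_i$. Appendix B shows that (3) holds for these gains too, with the same $\tilde G$, for $p\ge2$. For $p=1$ the remainder in (1) is empty. Using the best batch would then assert that an influence step is exactly optimal, which is false (Appendix C). Lemma 2 supplies the missing term $4cm^2/n_1^2$.

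## 6 Sharpness of the Constant

Estimating a mean already forces the order of $\tilde G$ in Theorem 3. The proof is in Appendix C.

**Proposition 4.** *Let $p\ge2$ and $m\ge1$, and let $M\ge pm$ and $N\ge M+2pm$ be even. There is an instance with squared loss, a validation loss $R$ and $\kappa=5$ on which Algorithms 1 and 2 produce the same models and, under either sampling convention,*

$$
f(\tilde S_p)-\mathbb E f(T_p)-\sum_{i=0}^{p-1}\Delta_i\;\ge\;\frac{(1+\lambda)\,p}{8}\,W .
$$

Thus (1) cannot hold with a constant depending only on the regularity bounds. The factor $p$ does not appear in [1, Appendix B] because an estimate derived for samples that differ by one batch is reused for samples that differ by $i$ batches. The factor $1+\lambda$ does not appear because the next random batch is treated there as having the same law in both runs.

## 7 Conclusion and Future Work

With the scores fixed at the initial model, the comparison between greedy and random subsampling reduces to one estimate and a telescoping sum, and the resulting constant has optimal order. By Proposition 4, the sum of the one-round gains can overstate the true advantage by a constant once $pm$ is comparable to $M$. It would be useful to find conditions under which a discounted sum of gains remains valid for longer runs.

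# Appendix

## A First Order Approximation

**Verification of (2).** The Hessian $H_S$ is positive semidefinite at the interior minimizer. Its eigenvalues are continuous on the connected set $\Theta$ and avoid $(-1/\kappa,1/\kappa)$, so $H_S\succeq I/\kappa$ everywhere. Consequently

$$
\|\theta-\theta'\|\le\kappa\,\|\nabla F_S(\theta)-\nabla F_S(\theta')\|,\tag{4}
$$

and $\Theta$ has diameter at most $2\kappa^2$.

Fix a closed ball in $\Theta$ with center $a$ and radius $r>0$. For a unit vector $u$, Assumption 4 with $S=\{z\}$ gives

$$
\|\nabla\ell(z,a+ru)-\nabla\ell(z,a)-r\nabla^2\ell(z,a)u\|\le\kappa r^2/2 .
$$

Hence $\|\nabla^2\ell(z,a)\|\le2\kappa/r+\kappa r/2$. By Assumption 4 again, $\|\nabla^2\ell(z,\theta)\|\le2\kappa/r+\kappa r/2+2\kappa^3$ on all of $\Theta$. Enlarging $\kappa$ to this value preserves all the other bounds. ∎

**Proof of Lemma 1.** Stationarity of the two minimizers gives

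$$
\nabla F_{S'}(\theta_{S'})=0,\qquad \nabla F_{S'}(\theta_S)=\frac1{|S'|}\sum_{z\in B}\nabla\ell(z,\theta_S).\tag{5}
$$

By (4), $\|\theta_{S'}-\theta_S\|\le\kappa^2\epsilon$. The same bound for the pairs $(S_0,S)$ and $(S_0,S')$ places the segment $J=[\theta_S,\theta_{S'}]$ within distance $\kappa^2\rho$ of $\theta_0$. Thus, by (2),

$$
|v^\top\nabla\ell(z,\theta)+\phi(z)|\le\kappa^5\rho\qquad(\theta\in J).\tag{6}
$$

Let $\Lambda=R-v^\top\nabla F_{S'}$. Since $\nabla R(\theta_0)=H_{S_0}(\theta_0)v$,

$$
\nabla\Lambda(\theta)=\big[\nabla R(\theta)-\nabla R(\theta_0)\big]+\big[H_{S_0}(\theta_0)-H_{S_0}(\theta)\big]v+\big[H_{S_0}(\theta)-H_{S'}(\theta)\big]v .
$$

The points added to $S_0$ carry weight $\rho$ in $S'$, so $\|H_{S_0}(\theta)-H_{S'}(\theta)\|\le2\kappa\rho$. On $J$ we therefore have

$$
\|\nabla\Lambda\|\le\kappa^3\rho+\kappa^5\rho+2\kappa^3\rho\le4\kappa^5\rho .
$$

(a) By (5) and the mean value inequality,

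$$
\Big|f(S')-f(S)+\frac1{|S'|}\sum_{z\in B}v^\top\nabla\ell(z,\theta_S)\Big|=|\Lambda(\theta_{S'})-\Lambda(\theta_S)|\le4\kappa^7\epsilon\rho .
$$

By (6), replacing each summand with $-\phi(z)$ changes the left side by at most $\kappa^5\epsilon\rho$.

(b) Substituting $\nabla R=H_{S'}v+\nabla\Lambda$ into the definition of the score gives

$$
\phi_{S'}(z)=-v^\top\nabla\ell(z,\theta_{S'})-\nabla\Lambda(\theta_{S'})^\top H_{S'}(\theta_{S'})^{-1}\nabla\ell(z,\theta_{S'}).
$$

The first term is within $\kappa^5\rho$ of $\phi(z)$ by (6), and the second has absolute value at most $4\kappa^7\rho$. ∎

## B Analysis of Greedy Selection

**Proof of Lemma 2.** Let $\rho=pm/n_p$. Pair the points of $\tilde S_p\setminus S$ with those of $S\setminus\tilde S_p$ in any way. There are at most $pm$ pairs $(z,z')$. In each, Algorithm 2 chose $z$ while $z'$ was available, so $\phi_{\tilde S_i}(z)\le\phi_{\tilde S_i}(z')$ for some $i<p$. Lemma 1(b) gives $\phi(z)-\phi(z')\le2c\rho$. Now apply Lemma 1(a) to $(S_0,\tilde S_p)$ and to $(S_0,S)$, and subtract:

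$$
f(\tilde S_p)-f(S)\le\frac{pm}{n_p}\cdot2c\rho+2c\rho^2=4c\rho^2 .\qquad∎
$$

**Proof of Theorem 3.** Let $D(U)=\mathbb Ef(U+B_U)-f(U)$ be the expected effect of one random batch at a fixed sample $U$. Then

$$
f(S_{i+1})-f(S_i)=\Delta_i+D(S_i),\qquad \mathbb Ef(T_{i+1})-\mathbb Ef(T_i)=\mathbb ED(T_i).
$$

Summing over $i$ and using $T_0=S_0$ gives

$$
f(S_p)-\mathbb Ef(T_p)-\sum_{i=0}^{p-1}\Delta_i=\sum_{i=1}^{p-1}\mathbb E\big[D(S_i)-D(T_i)\big].\tag{7}
$$

Let $\mu(U)$ be the average of $\phi$ over the pool from which $B_U$ is drawn. For $i<p$ and $U\in\{S_i,T_i\}$, Lemma 1(a) gives

$$
\Big|D(U)-\frac m{n_{i+1}}\,\mu(U)\Big|\le c\,\frac{m}{n_{i+1}}\cdot\frac{(i+1)m}{n_{i+1}}\le cp\,\frac{m^2}{n_i^2}.
$$

With replacement, $\mu(S_i)=\mu(T_i)$. Without replacement, both pools arise from $Z\setminus S_0$ by deleting $im$ points, so

$$
|\mu(S_i)-\mu(T_i)|\le\frac{2c\,im}{N-n_i}\le2c\lambda p\,\frac m{n_i}.
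$$

In either case $|D(S_i)-D(T_i)|\le2c(1+\lambda)p\,m^2/n_i^2$, and (7) yields

$$
f(S_p)-\mathbb Ef(T_p)\le\sum_{i=0}^{p-1}\Delta_i+2c(1+\lambda)p\,W.\tag{8}
$$

This proves (3) for the run of Algorithm 2. For any other run, add the bound of Lemma 2, which for $p\ge2$ gives

$$
f(\tilde S_p)-f(S_p)\le4cp^2\frac{m^2}{n_p^2}\le8cp(p-1)\frac{m^2}{n_p^2}\le8cp\,W.\qquad∎
$$

**Proof for Remark 2.** Apply Lemma 2 for a single round, starting from $\tilde S_i$. Replacing the batch of Algorithm 2 with the best batch lowers $\Delta_i$ by at most $4cm^2/n_{i+1}^2$. For $p\ge2$ these amounts sum to at most $8cW$. Adding this to (8) for the run $(\tilde S_i)$ gives (3). ∎

## C Lower Bounds

**Proof of Proposition 4.** Give each point a value $x_z\in\{-1,1\}$, with the two signs equally frequent in both $Z$ and $S_0$. On $\Theta=(-2,2)$ take

$$
\ell(z,\theta)=\tfrac12(\theta-x_z)^2,\qquad R(\theta)=\tfrac12(\theta+3)^2 .
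$$

Thus $R$ is the loss at a validation point of value $-3$. Assumptions 1–5 and (2) hold with $\kappa=5$. The minimizer $\theta_S\in[-1,1]$ is the sample mean, $R'\ge2$ on $[-1,1]$, and $\phi_S(z)=(\theta_S+3)(x_z-\theta_S)$.

At least $pm$ points outside $S_0$ have value $-1$, so both algorithms select only such points. Along either run, $\theta_{S_i}=-im/n_i$.

Let $u_i$ be the mean value of a random point drawn at $S_i$, for $0\le i<p$. It is $0$ with replacement and $im/(N-n_i)$ without. Since $N-n_i\le N-M\le2(N-n_{p-1})$, we have $2u_i\ge\lambda im/n_p$ in both cases. Convexity of $R$ gives

$$
D(S_i)\ge R'(\theta_{S_i})\,\frac m{n_{i+1}}\Big(u_i+\frac{im}{n_i}\Big)\ge(2+\lambda)\frac{im^2}{n_p^2}.
$$

The $pm$ values added by the random baseline have mean zero, variance one and nonpositive covariances. Hence

$$
\sum_{i=0}^{p-1}\mathbb ED(T_i)=\mathbb Ef(T_p)-f(S_0)=\tfrac12\,\mathbb E\,\theta_{T_p}^2\le\frac{pm}{2n_p^2}\le\frac{p(p-1)m^2}{2n_p^2}.
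$$

The sum on the right of (7) may start at $i=0$, since that term vanishes. It is therefore at least

$$
(1+\lambda)\frac{p(p-1)m^2}{2n_p^2}\ge\frac{(1+\lambda)p}{8}\cdot\frac{(p-1)m^2}{M^2}\ge\frac{(1+\lambda)p}{8}\,W,
$$

where we used $n_p\le2M$. ∎

**An influence step need not be optimal.** Keep the same loss and let $p=m=1$. Give all initial points the value $0$, and offer two candidates with values $0$ and $-1$. Take $R(\theta)=\frac12(\theta+a)^2$ with $0<a<1/(2M+2)$. Algorithm 2 chooses $-1$ and attains $\frac12\big(\frac1{M+1}-a\big)^2$. Choosing $0$ attains the smaller value $\frac12a^2$.
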